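# The sample size needed by the hierarchically orthogonal Gram–Schmidt procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchically orthogonal Gram–Schmidt procedure estimates generalized Sobol indices by orthogonalizing a tensor basis on a sample, fitting the output by least squares, and taking empirical covariances. We determine how many observations it needs with polynomials of degree $L$ and interactions up to order $d$. For inputs with a density bounded above and below on a cube, the threshold is $n=L^{2d-2/3}$, up to logarithms. Above it, the indices are consistently estimated for every square-integrable output. Below it, the estimated indices of order $d$ exceed every power of $n$, for every noisy output and for some smooth noise-free ones. The fitted model itself needs about $L^{2d}$ observations, so in between it diverges while its indices converge. For main effects and uniform marginals, we find the transition exactly: if $L\sim\lambda n^{3/4}$, the probability of success tends to $e^{-\mu}$, where $\mu$ is an explicit multiple of $\lambda^4$.

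*AMS Subject Classification:* 62G08, 62H99, 41A17

## 1. Introduction

Variance-based sensitivity analysis shares the variance of a model output among its inputs. For independent inputs, this is done by the Sobol indices [14]. For dependent inputs, Stone [15], Hooker [9] and Chastaing *et al.* [4] use a hierarchically orthogonal functional decomposition (HOFD), from which generalized indices are defined. The population theory has since been extended by Il Idrissi *et al.* [11], and by Ferrere *et al.* [8], who give an explicit Riesz basis of the component spaces.

To estimate these indices, Chastaing, Gamboa and Prieur [5] introduced the hierarchically orthogonal Gram–Schmidt (HOGS) procedure. It starts from $L$ basis functions per input and imposes hierarchical orthogonality on the observed sample. They prove consistency for fixed $L$, and note that $L$ must be adapted to the number $n$ of model runs. Champion *et al.* [3] let the number of inputs grow, with a fixed $L$ and bounded basis functions.

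When $L$ grows, the usual analysis relies on the equivalence of the empirical and theoretical norms. For polynomials and interactions up to order $d$, Huang [10] obtains the convergence of the components when $L^{3d}=o(n)$. The inequality of Cohen *et al.* [6] gives norm equivalence as soon as $n\ge CL^{2d}\log n$. The exponent cannot be lowered by this route. Indeed, Xu and Zhang [17] show that stable least squares in one uniform variable needs $n$ of order $L^2$, as it does for equispaced nodes [1].

However, the HOGS estimators never evaluate the fitted model outside the sample, so they may survive the loss of norm equivalence. We therefore ask how large $L$ can be before the indices themselves go wrong. The answer is $n\approx L^{2d-2/3}$. The obstruction is a form of concurvity, in the sense of Buja *et al.* [2], caused by a single observation.

Two earlier ideas are used. The first is to reduce leverage by reweighting, as Cohen *et al.* [7] do for matrices. The second is due to Rakhmanov [13]: a polynomial of degree $L$ that is bounded at $n$ equispaced points of $[-1,1]$ remains bounded inside the region $1-x^2>L^2/n^2$. We prove a counterpart for random points, using the same equilibrium density.

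Section 2 sets up the estimators. Section 3 states and interprets the results, and Section 4 lists what remains open. The proofs are in Appendix A.

## 2. Generalized Sobol indices and their estimation

### 2.1. First settings

Let $\mathbf X=(X_1,\dots,X_p)$ take values in $[-1,1]^p$, with a density such that

$$\boxed{0<M_1\le p_{\mathbf X}\le M_2}\tag{C.1}$$

The output $Y$ is square-integrable, with variance $V(Y)>0$. We call it *noisy* if $Y=\eta(\mathbf X)+\varepsilon$, where $\varepsilon$ is independent of $\mathbf X$ and has a bounded density.

Fix an order $1\le d<p$, and let $\mathcal S_d$ be the collection of subsets of $\{1,\dots,p\}$ with at most $d$ elements. The symbol $\subset$ denotes strict inclusion. Let $H_u$ be the space of square-integrable functions of $\mathbf X_u$, with norm $\|\cdot\|$. Under (C.1), the space $\sum_{u\in\mathcal S_d}H_u$ is closed and each of its elements has a unique HOFD [15, 4]. Projecting $Y$ on it gives

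$$Y=\sum_{u\in\mathcal S_d}\eta_u(\mathbf X_u)+r,\qquad \mathbb E(\eta_u\mid \mathbf X_v)=0\ \ (v\subset u),\qquad \mathbb E(r\mid\mathbf X_u)=0\ \ (u\in\mathcal S_d).$$

For $u\ne\emptyset$, the targets are

$$S_u=\frac{\operatorname{Cov}(\eta_u,Y)}{V(Y)},\qquad \mathrm{VS}_u=\frac{V(\eta_u)}{V(Y)}.$$

When $\mathbb E(Y\mid\mathbf X)$ has order at most $d$, these are the generalized index of [5] and its variance part. Otherwise they refer to the best approximation of order $d$.

### 2.2. The HOGS estimators

Let $H_u^L$ be the space of polynomials in $\mathbf x_u$ of degree at most $L$ in each variable. Set

$$\mathcal V_d=\sum_{u\in\mathcal S_d}H_u^L,\qquad \mathcal V_{\subset u}=\sum_{v\subset u}H_v^L,\qquad m=\dim\mathcal V_d=\sum_{k=0}^d\binom pkL^k .$$

We observe an i.i.d. sample $(y^s,\mathbf x^s)_{s\le n}$ with $n\ge m$. We write $\mathbf y=(y^s)_s$, and $\langle\cdot,\cdot\rangle_n$ for the empirical inner product. Almost surely $\|\cdot\|_n$ is a norm on $\mathcal V_d$, so we identify polynomials with their vectors of sample values.

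The HOGS procedure builds a basis of $\hat H_u^{0,L}$, the empirical orthogonal complement of $\mathcal V_{\subset u}$ in $H_u^L$. These spaces have dimension $L^{|u|}$, and their direct sum is $\mathcal V_d$. The least-squares fit of $\mathbf y$ in $\mathcal V_d$ is thus uniquely written as

$$\hat\eta=\sum_{u\in\mathcal S_d}\hat\eta_u,\qquad \hat\eta_u=T_u\mathbf y\in\hat H_u^{0,L},$$

where $T_u$ is an idempotent $n\times n$ matrix depending only on the design. All moments in the indices are computed on this same sample. With $\hat V$ the empirical variance of $\mathbf y$, hierarchical orthogonality gives

$$\hat S_u=\frac{\langle\hat\eta_u,\mathbf y\rangle_n}{\hat V},\qquad \widehat{\mathrm{VS}}_u=\frac{\|\hat\eta_u\|_n^2}{\hat V}\ \ge\ \hat S_u^2 .$$

Finally, let $\Lambda_n=\max_u\|T_u\|\ge1$, where $\|T_u\|$ is the operator norm. It is the best constant such that $\|h_u\|_n\le\Lambda_n\|\sum_vh_v\|_n$ for all $u$ and all $h_v\in\hat H_v^{0,L}$.

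## 3. Asymptotic results

Throughout, $p$, $d$ and the law of $(Y,\mathbf X)$ are fixed, and $L\to\infty$ with $n\ge m$.

### 3.1. The threshold

**Theorem 3.1.** *Assume (C.1).*

**(i)** *If $L^{2d-2/3}=o\big(n/(\log n)^{4/3}\big)$, then $\Lambda_n$ is bounded by a constant with probability tending to one. For every square-integrable $Y$ and every nonempty $u\in\mathcal S_d$,*
$$\|\hat\eta_u-\eta_u\|_n\to0,\qquad \hat S_u\to S_u,\qquad\widehat{\mathrm{VS}}_u\to\mathrm{VS}_u\qquad\text{in probability.}$$
*If $\mathbb E(Y^2\mid\mathbf X)$ and the $\eta_v$ are bounded, then*
$$\|\hat\eta_u-\eta_u\|_n=O_P\Big(\sqrt{L^d/n}+\max_v\operatorname{dist}(\eta_v,H_v^L)\Big).$$

**(ii)** *If $n=o\big((L/\log L)^{2d-2/3}\big)$ and $Y$ is noisy, then $\mathbb P(|\hat S_u|>n^A)\to1$ for every $A$ and every $u$ with $|u|=d$. The same holds for $\widehat{\mathrm{VS}}_u$.*

**(iii)** *If $n=o\big((L/\log L)^{2d}\big)$ and $Y$ is noisy, then $\mathbb P(\|\hat\eta\|>n^A)\to1$ for every $A$.*

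*Moreover, for every integer $\nu\ge1$ there is a fixed $C^\nu$ function $\eta$ of one variable such that (ii) and (iii) hold for the noise-free output $Y=\eta(X_1)$.*

For $d=2$, the order used in the experiments of [5], there are about $L^2$ coefficients. The indices need about $L^{10/3}$ observations, and the fitted model needs about $L^4$.

### 3.2. The transition for main effects

For $d=1$, the logarithms can be removed and the limit identified. We add the condition

$$\boxed{p_{\mathbf X}\text{ is continuous, and each }X_i\text{ is uniform on }[-1,1]}\tag{C.2}$$

Let $\mathcal C_n$ be the event that some observation has two coordinates in the zone $\{x:1-x^2<L^2/n^2\}$.

**Theorem 3.2.** *Let $d=1$, assume (C.1) and (C.2), and suppose that $L/n^{3/4}\to\lambda\in[0,\infty]$. Set*

$$\mu=\frac{\lambda^4}4\sum_{i<j}\ \sum_{a,b\in\{-1,1\}}p_{X_i,X_j}(a,b).$$

*Then $\mathbb P(\mathcal C_n)\to1-e^{-\mu}$, and:*

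**(i)** *$\Lambda_n\mathbf 1_{\mathcal C_n^c}=O_P(1)$. For every square-integrable $Y$, $\mathbf 1_{\mathcal C_n^c}\max_i|\hat S_i-S_i|\to0$ in probability.*

**(ii)** *$\mathbb P(\mathcal C_n,\ \Lambda_n\le e^{n^{1/3}})\to0$. For noisy $Y$ and every $A$, $\mathbb P(\mathcal C_n,\ \max_i|\hat S_i|\le n^A)\to0$.*

*In particular, for every noisy output and every $\epsilon>0$,*

$$\boxed{\ \mathbb P\Big(\max_i|\hat S_i-S_i|\le\epsilon\Big)\longrightarrow e^{-\mu}\ }$$

Thus, for noisy outputs, the procedure is consistent if and only if $L=o(n^{3/4})$. For independent inputs, $\mu=\binom p2\lambda^4/4$. The dependence enters only through the corner values of the bivariate densities, and $\mathcal C_n$ can be checked before the model is run.

**Interpretation.** The exponent has a simple informal explanation. Within distance $L^2/n^2$ of an endpoint, polynomials of degree $L$ have more degrees of freedom than there are observations. An observation in this zone can then be fitted without changing the fit at any other one.

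This is harmless as long as only one component can do it. If two can, the data cannot separate them, and they take huge values of opposite signs. For $d=1$, the expected number of such observations is of order $n(L^2/n^2)^2=L^4/n^3$.

At order $d$, the two components may share $d-1$ variables. Placing these within $L^{-2}$ of an endpoint leaves $nL^{-2(d-1)}$ observations. Equating this number to $L^{4/3}$ gives $n=L^{2d-2/3}$.

## 4. Conclusions and perspectives

With polynomial bases, the HOGS indices need fewer observations than the model they are computed from, by a factor $L^{2/3}$ up to logarithms. This gain depends on computing the covariances on the fitting sample. By Theorem 3.1(iii), the population norm of the fitted model diverges in that range.

For $d\ge2$, a logarithmic gap remains, and we have proved divergence only for the indices of order $d$. Unbounded inputs and the penalized versions of the procedure are not covered. For a Gaussian copula, (C.1) fails, and the threshold remains to be determined.

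## Appendix A. Convergence and divergence results

### Reminder

The constants $c,C>0$ do not depend on $n$ or $L$, and "w.h.p." means with probability tending to one. Let $\mathcal P_N$ be the space of univariate polynomials of degree at most $N$, and set $\zeta(x)=\sqrt{1-x^2}$. We use three known facts.

**(F1)** For $g\in\mathcal P_N$, $g(x)^2\le C\min\big(N^2,N/\zeta(x)\big)\int_{-1}^1g^2$. This follows from the classical bounds on Legendre polynomials [16, Ch. VII].

**(F2)** For $f\in\mathcal P_L$ and $0<\theta\le1/2$, $\sup_{[-1,1]}|f|\le e^{2L\theta}\sup_{\zeta\ge\theta}|f|$. This follows from the extremal growth of Chebyshev polynomials.

**(F3)** [6, Theorem 1] Suppose that all elements $f$ of a space of dimension $m'$ satisfy $\sup f^2\le K'\|f\|^2$. Then, outside an event of probability at most $2m'e^{-cn/K'}$, they all satisfy $\frac12\|f\|^2\le\|f\|_n^2\le\frac32\|f\|^2$.

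### New settings

Set
$$\kappa(x)=\min\big(L^2,L/\zeta(x)\big),\qquad \kappa_u(\mathbf x)=\prod_{i\in u}\kappa(x_i),\qquad K=\frac{c_0\,n}{\log n},$$
where $c_0$ is a small constant fixed in Lemma A.4. Let $J=[-1/2,1/2]$, and let $M_uF$ be the average of $F$ over $\mathbf x_{-u}\in J^{p-|u|}$. We write $\hat P_{\mathcal W}$ for the empirical projection on a space $\mathcal W$, and $\hat P_v$ when $\mathcal W=H_v^L$.

### A.1. Preliminary results

The first two lemmas reduce the problem to the size of the matrices $T_u$.

**Lemma A.1.** *If $L^d/n\to0$, then $\max_u\|\hat\eta_u-\eta_u\|_n\le\Lambda_n^2\,\epsilon_n$, where $\epsilon_n\to0$ in probability. Under the boundedness assumption of Theorem 3.1(i), $\epsilon_n$ has the rate stated there.*

*Proof.* Let $\mathcal W$ be $\mathcal V_d$ or $\mathcal V_{\subset u}$, and let $z\in\mathbb R^n$. Write $\hat P_{\mathcal W}z=\sum_vh_v$ with $h_v\in\hat H_v^{0,L}$, where $v$ ranges over $\mathcal S_d$ or over the strict subsets of $u$, respectively. Since $\|\hat P_{\mathcal W}z\|_n^2=\sum_v\langle\hat P_vz,h_v\rangle_n$, we get

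$$\|\hat P_{\mathcal W}z\|_n\le\Lambda_n\sum_v\|\hat P_vz\|_n.\tag{1}$$

Now let $z$ be the sample of a variable $Z$ with $\mathbb E(Z\mid\mathbf X_v)=0$, and set $\sigma^2=\mathbb E(Z^2\mid\mathbf X_v)$. Conditioning on $(\mathbf x_v^s)_s$ gives, for every $B>0$,

$$\mathbb E\|\hat P_vz\|_n^2=\frac1n\,\mathbb E\sum_s(\hat P_v)_{ss}\,\sigma^2(\mathbf x_v^s)\le B\,\frac{(L+1)^d}n+\mathbb E(\sigma^2-B)_+ .$$

The left side therefore tends to zero, and it is $O(L^d/n)$ if $\sigma^2$ is bounded. This applies to $Z=r$, and to $Z=\eta_u$ when $v\subset u$.

Let $g_u$ be the projection of $\eta_u$ on $H_u^L$ for $\|\cdot\|$, so that $\mathbb E\|g_u-\eta_u\|_n^2=\operatorname{dist}(\eta_u,H_u^L)^2\to0$. Set $h_u=g_u-\hat P_{\mathcal V_{\subset u}}g_u\in\hat H_u^{0,L}$. By (1),

$$\|h_u-\eta_u\|_n\le\|g_u-\eta_u\|_n+\Lambda_n\sum_{v\subset u}\|\hat P_v\eta_u\|_n .$$

Finally, $\hat\eta_u-h_u=T_u\big(\hat P_{\mathcal V_d}r+\sum_v(\eta_v-h_v)\big)$, and (1) also bounds the term in $r$. ∎

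By the law of large numbers, $\|\hat\eta_u-\eta_u\|_n\to0$ implies the convergence of $\hat S_u$ and $\widehat{\mathrm{VS}}_u$.

**Lemma A.2.** *Let $Q$ be either $Q_u=(T_u+T_u^\top)/2$ or the matrix $Q_*$ of the quadratic form $\mathbf y\mapsto\|\hat\eta\|^2$. If $Y$ is noisy, then for every $A$ there is $B$ such that, uniformly in $L$,*

$$\mathbb P\big(\|Q\|\ge n^B,\ |\mathbf y^\top Q\mathbf y|\le n^A\big)\to0,\qquad \mathbb P\big(\|T_u\|\ge n^B,\ |\hat S_u|\le n^A\big)\to0 .$$

*For every $\nu$, the same holds for $Y=\eta(X_1)$ with some fixed nonconstant $\eta\in C^\nu$.*

*Proof.* Let $z$ have independent coordinates with densities at most $D$. Set $q=z^\top Qz$, and choose $s,t$ with $a=|Q_{st}|\ge\|Q\|/n$. Conditioning on all coordinates but $z_t$ gives $\mathbb P(|\partial_sq|\le b)\le Db/a$. As a function of $z_s$, the form $q$ has at most two monotone pieces, so $\mathbb P(|q|\le\tau,\ |\partial_sq|>b)\le4D\tau/b$. Taking $b=2\sqrt{a\tau}$, we obtain

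$$\mathbb P(|q|\le\tau)\le4D\sqrt{n\tau/\|Q\|}.\tag{2}$$

Applied conditionally on the design, this proves the first claim. Next, $2Q_uT_u=T_u+T_u^\top T_u$ gives $2\|Q_u\|\ge\|T_u\|-1$. The second claim follows, because $n\hat V\hat S_u=\mathbf y^\top Q_u\mathbf y$ and $\hat V=O_P(1)$.

For the noise-free case, take independent standard normal variables $\xi_l,\xi_l'$ and set

$$\eta(x)=\sum_{l\ge0}(1+l)^{-\nu-2}(\xi_l\cos lx+\xi'_l\sin lx).$$

This function is almost surely nonconstant and of class $C^\nu$. W.h.p. the points $x_1^s$ are $n^{-3}$-separated; fix such a design. For $N=n^4$, the Fejér kernel $\big(\frac{\sin(Nx/2)}{N\sin(x/2)}\big)^2$ has degree $N-1$ and cosine coefficients in $[0,1]$. Its matrix at the differences $x_1^s-x_1^t$ has unit diagonal and off-diagonal row sums at most $\pi^2/n$. Hence, for large $n$, the covariance of $(\eta(x_1^s))_s$ is at least $\frac12N^{-2\nu-4}I$.

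This vector is therefore distributed as a white Gaussian noise of that variance plus an independent vector, and (2) holds with $D=n^{4\nu+8}$. For $B$ large, its right side is at most $n^{-4}$ when $\tau=n^A$ and $\|Q\|\ge n^B$. Let $\pi_{n,L}(\eta)$ be the probability, over the design, that the points are separated, that $\|Q\|\ge n^B$, and that $|\mathbf y^\top Q\mathbf y|\le n^A$. Then $\mathbb E\sum_n\sum_{L\le n}\pi_{n,L}(\eta)<\infty$. So almost every $\eta$ works, simultaneously for all integers $A$ and all choices of $Q$. ∎

We now build weights that hide the zone in which polynomials are not controlled by the sample.

**Lemma A.3.** *For each $t\in[-1,1]$ there is a continuous $\omega_t:[-1,1]\to[0,1]$, equal to $1$ on $\{\kappa\le2\kappa(t)\}$, such that*
$$\sup\omega_tf^2\le C\kappa(t)\int\omega_tf^2\qquad(f\in\mathcal P_L).$$
*In particular, $\omega_t=1$ at $t$ and on $J$. For each $L$, only finitely many distinct $\omega_t$ are needed.*

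*Proof.* Let $\theta=L/(2\kappa(t))\le1/2$. If $L\theta\le1$, take $\omega_t=1$ and use (F1).

Otherwise $\{\kappa\le2\kappa(t)\}=\{\zeta\ge\theta\}$. Let $N=\lceil3/\theta\rceil$ and $k=\lceil5L\theta\rceil$, and define

$$q(\cos\varphi)=\Big(\frac{\sin N\varphi}{N\sin\varphi}\Big)^2,\qquad\chi=\sum_{j\le k/2}\binom kjq^j(1-q)^{k-j}.$$

Then $\chi$ is a polynomial of degree at most $2Nk\le CL$, with values in $[0,1]$. On $\{\zeta\ge\theta\}$ we have $q\le1/9$, so $\chi\ge1/2$ by Markov's inequality. For a small absolute constant $c$, on $\{\zeta\le c\theta\}$ we have $q\ge8/9$, so $\chi\le2^k9^{-k/2}\le e^{-2L\theta}$.

Let $g=\chi f$. On $\{\zeta\ge c\theta\}$, (F1) gives $g^2\le C(L/\theta)\int g^2$. On $\{\zeta\le c\theta\}$, (F2) gives $|g|\le\sup_{\zeta\ge\theta}|f|\le2\sup_{\zeta\ge\theta}|g|$. Thus $\sup g^2\le C\kappa(t)\int g^2$, and we take $\omega_t=\min(1,4\chi^2)$. ∎

**Lemma A.4.** *Let $1\le d\le p$ and $K\ge L^d$. Set*

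$$G=\{\mathbf t:\kappa_u(\mathbf t)\le K\text{ whenever }|u|=d\},\qquad W(\mathbf x)=\max_{\mathbf t\in G}\prod_{i=1}^p\omega_{t_i}(x_i).$$

*Then $W\le1$, with equality on $G$. If $c_0$ is small enough, then w.h.p. every $F\in\mathcal V_d$ satisfies*

$$\sup WF^2\le CK\int WF^2,\qquad c\int WF^2\le\|\sqrt WF\|_n^2\le C\int WF^2 .$$

*Proof.* The first claim is immediate from Lemma A.3. Fix $\mathbf t\in G$, and take the orthonormal polynomials of each weight $\omega_{t_i}$. The constant one is at most $1$, since $\int\omega_{t_i}\ge1$. Their tensor products with at most $d$ nonconstant factors form an orthonormal basis of $\mathcal V_d$ for the product weight. By Lemma A.3 and the Cauchy–Schwarz inequality,

$$F(\mathbf x)^2\prod_i\omega_{t_i}(x_i)\le C\sum_{v\in\mathcal S_d}\kappa_v(\mathbf t)\int F^2\prod_i\omega_{t_i}\le CK\int WF^2 .$$

Maximizing over $\mathbf t$ gives the first inequality. The others follow from (C.1) and (F3), applied to the space $\sqrt W\,\mathcal V_d$. ∎

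**Lemma A.5.** *Assume that $K\ge L^{2d-1}$. Let $E$ be the set of observations such that $\kappa_u(\mathbf x^s)>K$ for at least two sets $u$ of size $d$. W.h.p. every $F\in\mathcal V_d$ satisfies*

$$F=R+\sum_{|u|=d}M_uF,\qquad\|R\|_n+\sum_{|u|=d}\|\mathbf 1_{E^c}M_uF\|_n\le C\|F\|_n ,$$

*with $R\in\mathcal V_{d-1}$. Moreover, $\|T_uF\|_n\le\|M_uF\|_n$ whenever $|u|=d$.*

*Proof.* The classical ANOVA expansion for the uniform law on $J^p$ is
$$F=\sum_{u\in\mathcal S_d}\sum_{v\subseteq u}(-1)^{|u|-|v|}M_vF.$$
So $R$ is a fixed linear combination of the $M_vF$ with $|v|<d$.

If $|v|<d$, every point $(\mathbf x_v,0)$ lies in $G$, because $\kappa(0)=L$ and $K\ge L^{2d-1}$. Hence $W=1$ whenever $\mathbf x_{-v}\in J^{p-|v|}$. Jensen's inequality and Lemma A.4 give
$$\int R^2\le C\int WF^2\le C\|F\|_n^2.$$
At order $d-1\ge1$, the set $G$ of Lemma A.4 is the whole cube, so $\|R\|_n^2\le C\int R^2$. For $d=1$ this last bound is trivial, since $R$ is constant.

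Now let $|u|=d$, and let $W_u$ be the weight of Lemma A.4 for the subvector $\mathbf X_u$. If $\kappa_u(\mathbf t_u)\le K$, then $(\mathbf t_u,0)\in G$, since $\kappa$ is smallest at $0$. Hence $W(\mathbf x)\ge W_u(\mathbf x_u)$ whenever $\mathbf x_{-u}\in J^{p-d}$, and

$$\|\mathbf 1_{\kappa_u\le K}M_uF\|_n^2\le C\int W_u(M_uF)^2\le C\int WF^2\le C\|F\|_n^2 .$$

Consider an observation outside $E$ with $\kappa_u>K$. It has $\kappa_v\le K$ for all other $v$ of size $d$. At such observations we use $M_uF=F-R-\sum_{v\ne u}M_vF$, and the stated inequality follows.

Finally, $M_u$ fixes $H_u^L$ and maps $H_v^L$ into $H_{u\cap v}^L$. So $M_uF-T_uF\in\mathcal V_{\subset u}$, and this space is empirically orthogonal to $T_uF$. ∎

### A.2. Proof of Theorem 3.1

**Proof of (i).** The assumption implies $K\ge L^{2d-1}$. We show that $E$ is empty w.h.p.

By (C.1), probabilities may be computed under the uniform law, up to a constant factor. The variables $Z_i=\kappa(X_i)/L\in[1,L]$ are then independent, with

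$$\mathbb P(Z_i>z)\le z^{-2},\qquad\mathbb EZ_i^2\le1+2\log L,\qquad\mathbb EZ_i^4\le2L^2 .$$

Write $Z_u=\prod_{i\in u}Z_i$ and $T=K/L^d$, and take distinct sets $u,v$ of size $d$. If $|u\setminus v|=1$, conditioning on $Z_{u\cap v}$ gives

$$\mathbb P(Z_u>T,\ Z_v>T)\le T^{-4}\,\mathbb EZ_{u\cap v}^4\le CT^{-4}L^{2d-2}.$$

If $|u\setminus v|=k\ge2$, Markov's inequality for $Z_u^2Z_v^2$ gives the smaller bound $CT^{-4}L^{2d-2k}(\log L)^{2k}$. Therefore

$$\mathbb P(E\ne\emptyset)\le C\,\frac{nL^{6d-2}}{K^4}\le C\,\frac{L^{6d-2}(\log n)^4}{n^3}\to0 .$$

By Lemma A.5, w.h.p. $\|T_uF\|_n\le C\|F\|_n$ for all $F\in\mathcal V_d$ and $|u|=d$. The remainder $F-\sum_{|u|=d}T_uF$ lies in $\mathcal V_{d-1}$ and has empirical norm at most $C\|F\|_n$. We repeat the argument at orders $d-1,\dots,1$, where $E$ is always empty because $K\ge L^{2d-2}$. This gives $\Lambda_n\le C$ w.h.p., and Lemma A.1 concludes. ∎

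**Needle polynomials.** For (ii) and (iii) we have $L\le n\le L^{2d}$. Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. Let $\delta=\ell_L(\log L)/L$, where $\ell_L\to\infty$ and $\ell_L\le\log L$. We use a standard construction of fast decreasing polynomials (see [12] for the general theory). Set

$$D(\varphi)=\Big(\frac{\sin(N\varphi/2)}{N\sin(\varphi/2)}\Big)^{2k},\qquad N=\lceil10/\delta\rceil,\quad k=\lfloor L\delta/10\rfloor .$$

This trigonometric polynomial has degree at most $L$, and is at most $e^{-2k}$ for $\delta\le|\varphi|\le\pi$. For $\varphi_0\in[0,\pi]$, the *needle at $\cos\varphi_0$* is the element of $\mathcal P_L$ given by

$$f(\cos\varphi)=\frac{D(\varphi-\varphi_0)+D(\varphi+\varphi_0)}{1+D(2\varphi_0)} .$$

It equals $1$ at $\cos\varphi_0$ and lies in $[0,2]$. It is uniformly negligible for $\varphi\in[0,\pi]$ with $|\varphi-\varphi_0|\ge\delta$. We write $x_l=\cos\varphi_l$; the joint density of the angles is comparable to $\prod_l\sin\varphi_l$.

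**Proof of (ii).** Let $\ell_L$ grow slowly enough that $n\delta^{2d-2/3}\to0$. Write $u=w\cup\{i\}$ with $i\notin w$, pick $j\notin u$, and set $v=w\cup\{j\}$.

We first choose $\beta\in[\delta,1]$ so that $n'=n(\beta\delta)^{d-1}$ satisfies

$$L^{1/2}\le n'=o(\delta^{-4/3}).$$

If $n\delta^{2d-2}\ge L^{1/2}$, take $\beta=\delta$. Otherwise solve $n'=L^{1/2}$, which is possible because $n\delta^{d-1}\ge L$. Next, let $\alpha$ be $(n')^{-1/4}$ times a slowly growing factor, so that

$$\delta\le\alpha\to0,\qquad n'\alpha^4\to\infty,\qquad n'\alpha\delta\to0 .$$

The box defined by $\varphi_l\in[\beta,\beta+\delta]$ for $l\in w$ and $\varphi_i,\varphi_j\in[\alpha,2\alpha]$ has probability of order $n'\alpha^4/n=o(1)$. W.h.p. it contains an observation; let $s$ be the first. Given $s$ and $\mathbf x^s$, the other observations have densities at most $2p_{\mathbf X}$. So the probability that one of them has $|\varphi_l-\varphi_l^s|\le\delta$ for all $l\in u$ is at most $Cn'\alpha\delta\to0$. The same holds for $v$.

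Let $f_u$ and $f_v$ be the products of the needles at $x_l^s$, over $l\in u$ and $l\in v$ respectively. W.h.p. both differ negligibly on the sample from the indicator $e_s$ of observation $s$. Hence $F=f_u-f_v$ has negligible empirical norm, while

$$T_uF=f_u-\hat P_{\mathcal V_{\subset u}}f_u .$$

It remains to show that $e_s$ is far from $\mathcal V_{\subset u}$. Suppose that $d\ge2$. For each $l\in u$,

$$\kappa_{u\setminus\{l\}}(\mathbf x^s)\le\frac C\alpha\Big(\frac L\beta\Big)^{d-1}=C\,\frac{n(L\delta)^{d-1}}{n'\alpha}\le Cn(\log L)^{2d}L^{-3/8}\le K .$$

Lemma A.4, applied to $\mathbf X_u$ at order $d-1$, then gives $g(\mathbf x^s)^2\le CK\|g\|_n^2$ for all $g\in\mathcal V_{\subset u}$. Thus $(\hat P_{\mathcal V_{\subset u}})_{ss}\le CK/n\to0$. For $d=1$, this diagonal entry is $1/n$.

In both cases $\|T_uF\|_n\ge1/(2\sqrt n)$ w.h.p. Therefore $\|T_u\|\ge n^B$ w.h.p. for every $B$, and Lemma A.2 concludes, with or without noise. ∎

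**Proof of (iii).** Now choose $\ell_L$ so that $n\delta^{2d}\to0$, and fix $u$ of size $d$. W.h.p. no observation has $\varphi_l\le\delta$ for all $l\in u$. The product $f$ of the needles at $x_l=1$, $l\in u$, then has negligible empirical norm. On the other hand, $\|f\|^2\ge cL^{-2d}$ by (F1). Since $\|Q_*\|\ge\|f\|^2/(n\|f\|_n^2)$, Lemma A.2 concludes. ∎

### A.3. Polynomials on a uniform sample

**Lemma A.6.** *Let $\xi^1,\dots,\xi^n$ be independent and uniform on $[-1,1]$. Consider any sequence of pairs $(n,L)$ with $n\to\infty$ and $\log L/\log n\to3/4$. Set $\gamma=L/n$ and fix $\epsilon\in(0,1)$.*

**(a)** *If $\zeta(x_0)\le(1-\epsilon)\gamma$, then w.h.p., uniformly in $x_0$, some $f\in\mathcal P_L$ satisfies $f(x_0)=1$ and $\max_s|f(\xi^s)|\le\exp(-n^{2/5})$.*

**(b)** *Let $\Gamma(x_0)$ be the best constant in*
$$f(x_0)^2\le\Gamma(x_0)\sum_s\frac{f(\xi^s)^2}{1+L|\xi^s-x_0|}\qquad(f\in\mathcal P_L).$$
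*Then*
$$\lim_{T\to\infty}\ \limsup_n\ \sup_{\zeta(x_0)\ge(1+\epsilon)\gamma}\mathbb P\big(\Gamma(x_0)>T\big)=0.$$

*Proof.* Both parts are obtained by thinning the sample to a suitable density $\rho$. We write $U^\rho(x)=\int\log|x-y|\,\rho(y)\,dy$.

*Step 1: Rakhmanov's density.* For $0<g<1$ and $N>0$, set

$$\sigma_{N,g}(y)=\frac N\pi\int_0^g\frac{\mathbf 1_{b<\zeta(y)}\,db}{\sqrt{\zeta(y)^2-b^2}}=\frac N\pi\arcsin\min\Big(1,\frac g{\zeta(y)}\Big).$$

This is a mixture of the arcsine laws of the intervals $\{\zeta\ge b\}$. It has mass $Ng$, and it is at most $N/2$, with equality on $\{\zeta\le g\}$.

The potential of the arcsine law of $\{\zeta\ge b\}$ is constant on that interval. At any other point $x$ of $[-1,1]$, it exceeds this constant by
$$\operatorname{arsinh}\sqrt{\frac{b^2-\zeta(x)^2}{1-b^2}}\ \ge\ \frac{b-\zeta(x)}2.$$
So, for $\sigma=\sigma_{N,g}$, the potential $U^\sigma$ attains its minimum at every point of $\{\zeta\ge g\}$, and

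$$U^\sigma(x)-\min U^\sigma\ge\frac N4\big(g-\zeta(x)\big)_+^2 .\tag{3}$$

*Step 2: thinning.* Let $0\le\rho\le n/2$ have mass at most $3L$. Keep each $\xi^s$ independently with probability $2\rho(\xi^s)/n$, and let $\mathcal Z$ be the set of kept points. Its size is binomial with mean $\int\rho$.

Take $a,b\in[-1,1]$ with $\Delta=U^\rho(b)-U^\rho(a)\ge0$, and set $j=n|a-b|$. Let $\Pi$ be the product of $|a-z|/|b-z|$ over the kept points $z$ among $n-1$ given observations. We claim that, for $0<\theta\le1/4$,

$$\mathbb E\,\Pi^\theta\le\exp\Big(-\frac{\theta\Delta}2+C\theta^2\min\big(j,\sqrt{Lj}\big)\Big).\tag{4}$$

Indeed, with $\phi(y)=\log|a-y|-\log|b-y|$, we have

$$\mathbb E\,\Pi^\theta\le\exp\Big(\frac{n-1}n\int(e^{\theta\phi}-1)\rho\Big),\qquad e^{\theta\phi}-1\le\theta\phi+\theta^2\phi^2e^{|\phi|/4}.$$

By scaling, the integrals over $\mathbb R$ of $\phi^2e^{|\phi|/4}$ and of its square are finite multiples of $|a-b|$. The bound $\rho\le n/2$ gives the term $j$ in (4), and the Cauchy–Schwarz inequality gives $\sqrt{Lj}$. Note that $\sqrt{Lj}\le n^{7/8+o(1)}$.

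*Step 3: proof of (a).* Take $\rho=\sigma_{n,g}$ with $g=(1-\epsilon/2)\gamma$. W.h.p. $|\mathcal Z|\le L$, so that
$$f(x)=\prod_{z\in\mathcal Z}\frac{x-z}{x_0-z}$$
belongs to $\mathcal P_L$. It equals $1$ at $x_0$ and vanishes at the kept points.

A discarded point $a$ has $\zeta(a)\ge g$. Conditionally on this point, apply (4) with $b=x_0$ and $\theta=n^{-2/5}$. By (3), $\Delta\ge cL^2/n=n^{1/2+o(1)}$. Hence

$$\mathbb P\big(|f(a)|>e^{-n^{2/5}}\big)\le\exp\big(1-n^{1/10+o(1)}+n^{3/40+o(1)}\big),$$

and a union bound concludes.

*Step 4: proof of (b).* Let $N=(1-\epsilon/3)n$, $g=(1+\epsilon)\gamma$ and $j_*=n^{0.49}$. Take $\rho=\sigma_{N,g}+\psi$, where

$$\psi(y)=c_\epsilon\,n\sum_{i\ge0,\ 2^i\le j_*}2^{-i/20}\,\mathbf 1\{n|y-x_0|\le2^i\}$$

and $c_\epsilon$ is small enough that $\psi\le\epsilon n/6$. For large $n$, the support of $\psi$ lies in $[-1,1]$, because $n(1-|x_0|)\ge L^2/(2n)\ge j_*$. Thus $\rho\le n/2$, and its mass lies between $(1+\epsilon/3)L$ and $3L$.

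The potential of Lebesgue measure on $[-h,h]$ at $x$, minus its value at $0$, is $h\Phi(|x|/h)$, where
$$\Phi(t)=(1+t)\log(1+t)+(1-t)\log|1-t|.$$
This function is increasing on $[0,\infty)$, and $\Phi(1)>1$. For $z\in[-1,1]$, put $j=n|z-x_0|$ and $\bar\jmath=\min(j,j_*)$. Since $x_0$ minimizes $U^{\sigma_{N,g}}$, the difference $\Delta=U^\rho(z)-U^\rho(x_0)$ is nonnegative, and it is at least $c\,\bar\jmath^{\,0.95}$ when $j\ge1$. Also, $\min(j,\sqrt{Lj})\le(1+\bar\jmath)^{1.8}$ for large $n$, because $0.49\times1.8>7/8$.

W.h.p. $|\mathcal Z|>L$. Lagrange interpolation then gives, for $f\in\mathcal P_L$,

$$f(x_0)=\sum_{z\in\mathcal Z}c_zf(z),\qquad c_z=\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{x_0-z'}{z-z'}.$$

By the Cauchy–Schwarz inequality, $\Gamma(x_0)\le\Sigma:=\sum_zc_z^2(1+n|z-x_0|)$.

Conditionally on a kept point $z$, apply (4) with $a=x_0$, $b=z$ and $\theta_j=\frac14(1+\bar\jmath)^{-0.9}$. This gives $\mathbb E|c_z|^{\theta_j}\le C\exp(-c\,\bar\jmath^{\,1/20})$. Moreover, $(1+j)^{\theta_j}\le C$ for $j\le2n$. Using $\min(1,x)\le x^{\theta_j/2}$, we obtain for $T\ge1$

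$$\mathbb P(\Sigma>T)\le\mathbb E\sum_{z\in\mathcal Z}\min\Big(1,\frac{c_z^2(1+j)}T\Big)\le C\int_0^\infty T^{-(1+j)^{-0.9}/8}\,e^{-cj^{1/20}}dj+Cn\,e^{-cj_*^{1/20}} .$$

The last term tends to zero with $n$. The integral does not depend on $n$ or $x_0$, and tends to zero as $T\to\infty$ by dominated convergence. ∎

### A.4. Proof of Theorem 3.2

Suppose first that $0<\lambda<\infty$, so that $n\gamma^4\to\lambda^4$. Fix $\epsilon\in(0,1)$.

*Step 1: the Poisson limit.* Let $\tau^s$ be the second smallest of the numbers $\zeta(x_i^s)/\gamma$, and let $i(s)$ be the index of the smallest. Then $\mathcal C_n=\{\min_s\tau^s<1\}$.

For fixed $t$, the set $\{\zeta<t\gamma\}$ consists of two intervals of length asymptotic to $t^2\gamma^2/2$. Three coordinates fall in it with probability $O(\gamma^6)=o(1/n)$. By (C.1) and the continuity of the density,

$$n\,\mathbb P(\tau^s<t)\le Ct^4\ \ \text{for all }t>0,\qquad n\,\mathbb P(\tau^s<t)\to\mu t^4\ \ \text{for fixed }t.\tag{5}$$

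Hence $\mathbb P(\min_s\tau^s\ge t)\to e^{-\mu t^4}$. This limit is continuous in $t$. It therefore suffices to prove (ii) on the event $\{\min_s\tau^s<1-\epsilon\}$, and (i) on the event $\{\min_s\tau^s\ge1+\epsilon\}$.

*Step 2: divergence.* Suppose that $\tau^s<1-\epsilon$, and let $i,j$ be the two coordinates concerned. In each coordinate, the other $n-1$ observations form a uniform sample independent of $\mathbf x^s$. Apply Lemma A.6(a) to both coordinates. By (5), the expected number of such $s$ for which this fails tends to zero.

We obtain polynomials $f_i(x_i)$ and $f_j(x_j)$ that equal $1$ at observation $s$ and are at most $\exp(-(n-1)^{2/5})$ in absolute value at all others. Then $F=f_i-f_j$ satisfies $\|F\|_n\le2\exp(-(n-1)^{2/5})$. On the other hand, $T_iF$ is $f_i$ minus its empirical mean, so $\|T_iF\|_n\ge1/(2\sqrt n)$. Thus $\|T_i\|>e^{n^{1/3}}$ for large $n$, and Lemma A.2 gives (ii).

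*Step 3: the exceptional observations.* Enlarge the set $E$ of Lemma A.5 to $E=\{s:\tau^s\le c_0^{-1}\log n\}$. By (5), $|E|\le(\log n)^5$ w.h.p.

An observation of $E$ has two coordinates in a set of length $O(\gamma^2\log^2n)$, and at least one of them is not any prescribed coordinate $i$. So the expected number of pairs in $E$ whose $i$-th coordinates are within $n^{-0.6}$ of each other is at most
$$C(\log n)^4\cdot n\gamma^2(\log n)^2\,n^{-0.6}\to0.$$
Set $w^i_{st}=(1+L|x_i^s-x_i^t|)^{-1}$. Since $Ln^{-0.6}\ge cn^{0.15}$, w.h.p. we have, for all $i$ and $t$,

$$\sum_{s\in E\setminus\{t\}}w^i_{st}\le\begin{cases}2&\text{if }t\notin E,\\ n^{-0.1}&\text{if }t\in E.\end{cases}\tag{6}$$

For $s\in E$ with $\tau^s\ge1+\epsilon$, and $i\ne i(s)$, we want the inequality

$$f(x_i^s)^2\le T\sum_{t\ne s}w^i_{st}\,f(x_i^t)^2\qquad(f\in\mathcal P_L).\tag{7}$$

Condition on $\mathbf x^s$. Among the other observations, form $k=\max(1,\lfloor\tau^s/4\rfloor)$ disjoint groups of size $n_k=\lfloor(n-1)/k\rfloor$. Uniformly in $k\le C\log n$, we have $\log L/\log n_k\to3/4$. For large $n$, we also have $\zeta(x_i^s)\ge\tau^s\gamma\ge(1+\epsilon/2)L/n_k$.

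By Lemma A.6(b), for large $n$ each group alone yields (7) with probability at least $1-q(T)$, where $q(T)\to0$ as $T\to\infty$. The groups are independent. By (5), the expected number of pairs $(s,i)$ violating (7) is therefore at most
$$C\sum_{k\ge1}(k+1)^4q(T)^k,$$
which tends to zero as $T\to\infty$.

*Step 4: stability.* Suppose that $\min_s\tau^s\ge1+\epsilon$, and that (6), (7) and the conclusion of Lemma A.5 hold. For $F\in\mathcal V_1$, set

$$f_i=M_{\{i\}}F,\qquad a=\sum_i\sum_{s\in E}f_i(x_i^s)^2,\qquad b=n\|F\|_n^2.$$

At an observation $s\in E$, use $f_{i(s)}=F-R-\sum_{i\ne i(s)}f_i$. Then apply (7), (6) and Lemma A.5:

$$a\le Cb+C\sum_{s\in E}\sum_{i\ne i(s)}f_i(x_i^s)^2\le Cb+CT\,(b+n^{-0.1}a).$$

For fixed $T$ and large $n$, this gives $a\le C(1+T)b$. Hence $\|T_iF\|_n\le\|f_i\|_n\le C\sqrt{1+T}\,\|F\|_n$. Since $\|T_\emptyset\|=1$, we obtain $\Lambda_n\le C\sqrt{1+T}$. Together with Step 3 and Lemma A.1, this proves (i).

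*Step 5: the cases $\lambda=0$ and $\lambda=\infty$.* For $d=1$, the space $\hat H_i^{0,L}$ consists of the empirically centered polynomials of degree at most $L$. So both $\Lambda_n$ and the event $\mathcal C_n$ increase with $L$.

Compare $L$ with $\lceil\lambda'n^{3/4}\rceil$. If $\lambda=0$, letting $\lambda'\to0$ shows that $\mathbb P(\mathcal C_n)\to0$ and $\Lambda_n=O_P(1)$. If $\lambda=\infty$, letting $\lambda'\to\infty$ shows that $\mathbb P(\mathcal C_n)\to1$ and that $\Lambda_n>e^{n^{1/3}}$ w.h.p. Lemmas A.1 and A.2 complete the proof. ∎
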